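# The price of serial dependence in statistical process control via $p$-values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a control chart can detect a change when its false-alarm guarantee must survive serial dependence. In control, each $p$-value is super-uniform given those at least $h$ steps older, so that $h=\infty$ allows arbitrary dependence. After the change, the $p$-values are independent with a continuous concave distribution function $F$. For $h=\infty$, we prove that the Shewhart rule exactly minimises Lorden's worst-case delay among all charts with the same guaranteed long-run false-alarm rate. If an average run length $A\to\infty$ is guaranteed instead, the minimax delay is asymptotic to $1/F(1/(2A))$ when $F$ has an unbounded density, and to an explicit multiple of $A$ otherwise. We then let $h$ grow with $A$, for $F$ regularly varying with positive index and unbounded density. The Shewhart rule is asymptotically minimax if and only if $h$ is of larger order than its own delay. Below this threshold, the minimax delay passes through a staircase of integer multiples of $h$, and then follows a logarithmic law in which a tail functional of $F$ replaces the Kullback–Leibler divergence. The constants are sharp except at the jumps between steps, and are attained by charts that do not depend on $F$.

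## 1 Introduction

A statistical process control (SPC) chart should rarely signal while a process is in control (IC), and should signal quickly once it is out of control (OOC). The chart of Shewhart (1931) inspects only the latest sample. The cumulative sum (CUSUM) chart of Page (1954) and the exponentially weighted moving average (EWMA) chart of Roberts (1959) accumulate evidence over time. For independent data, the value of such memory is well understood. At an IC average run length (ARL) of $A$, the least worst-case delay is asymptotic to $\log A$ divided by a Kullback–Leibler divergence (Lorden, 1971), and the CUSUM chart is exactly optimal (Moustakides, 1986).

Memory also makes a chart sensitive to serial dependence (Johnson and Bagshaw, 1974). Optimality theory has been extended to dependent data with specified conditional laws (Lai, 1998), and to independent data with an uncertain distribution (Unnikrishnan et al., 2011; Ram and Ramdas, 2026; Bhattacharyya and Ramdas, 2026). The $e$-detectors of Shin et al. (2024) control the ARL over general composite classes. To our knowledge, the optimal delay has not been determined when the dependence itself is unrestricted.

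Charts of $p$-values (Li et al., 2013) give a natural setting for this question. Nguyen and Wang (2026) showed that the Shewhart rule, which signals when $P_t\le\alpha$, has an ARL of at least $1/(2\alpha)+1/2$ under any dependence, and at least $1/\alpha$ under conditional super-uniformity. They also built EWMA-like charts with the former guarantee, using the merging functions of Vovk and Wang (2020). These charts were very conservative in their simulations, and they asked whether other constructions could be less so while remaining equally robust.

In this work, we address that question by optimising over all charts. We assume that IC $p$-values are conditionally super-uniform at a lag $h$, which interpolates between the two assumptions of Nguyen and Wang. OOC $p$-values are independent with a concave distribution function $F$. Under arbitrary dependence and a long-run false-alarm constraint, memory has no value: the Shewhart rule is exactly minimax for every $F$ and every level (Theorem 1). Under an ARL constraint, it is asymptotically minimax when $F$ has an unbounded density, while a runs rule is asymptotically minimax when the density is bounded (Theorem 2).

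The closest earlier results are those of Pollak and Krieger (2013) and Moustakides (2014). They show that, for independent data, the Shewhart rule maximises the probability of detection at the first OOC observation. A result of this kind is the case $h=1$ of Theorem 1.

We further find how much memory is worth when $h$ is finite but large, assuming that $F$ is regularly varying with positive index (Theorem 3). For unbounded densities, memory gives no first-order gain precisely when $h$ is of larger order than the Shewhart delay (Corollary 4). For shorter ranges, an optimal chart looks for small $p$-values in brief windows placed $h$ steps apart. Each window costs one waiting period, so the delay is close to an integer multiple of $h$ when few windows are needed.

Section 2 gives the setting and the main results. Section 3 constructs the chart for finite $h$, Section 4 contains examples, and Section 5 concludes. All proofs are in the Appendix.

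## 2 Main results

### 2.1 Technical setup

Let $(P_t)_{t\ge1}$ take values in $(0,1]$, and write $\mathcal F_t=\sigma(P_1,\dots,P_t)$, which is trivial for $t\le0$. For $h\in\mathbb N\cup\{\infty\}$, let $\mathcal M_h$ be the set of laws $\mathrm P_0$ such that

$$
\mathrm P_0(P_t\le u\mid\mathcal F_{t-h})\le u\quad\text{a.s., for all } t\in\mathbb N,\ u\in[0,1]. \tag{1}
$$

These classes increase with $h$. The class $\mathcal M_1$ describes conditional super-uniformity, and $\mathcal M_\infty$ describes super-uniformity alone. Any $(h-1)$-dependent sequence of valid $p$-values belongs to $\mathcal M_h$. Lagged conditions of this type are used in forecast evaluation by Henzi and Ziegel (2022) and Arnold et al. (2023).

A *chart* $I=(I_t)_t$ is any sequence of Borel maps $I_t:(0,1]^t\to\{0,1\}$, where $I_t(P_1,\dots,P_t)=1$ denotes an alarm. Let $R$ be the time of the first alarm, and $N_n$ the number of alarms up to time $n$.

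After the change, the $p$-values are independent variables $Y_1,Y_2,\dots$ with distribution function $F$. Throughout, $F$ is continuous and concave on $[0,1]$, has $F(0)=0$, and is not uniform. Its density $L$, taken to be the right derivative, is nonincreasing, and we put $L_0=L(0+)\in(1,\infty]$. Concavity holds for $p$-values of continuously distributed likelihood ratio statistics. It gives

$$
F(\lambda u)\le\lambda F(u)\ \text{ for }\lambda\ge1,\qquad uL(u)\le F(u). \tag{2}
$$

A *history* is a vector $x\in(0,1]^t$, for some $t\ge0$. Define

$$
T_x=\inf\{s\ge1:I_{t+s}(x,Y_1,\dots,Y_s)=1\},\qquad D_m(I)=\sup_x\mathrm E\min\{T_x,m\},
$$

and write $D(I)=D_\infty(I)$. Every history has positive probability under some law in $\mathcal M_1$. Hence, if a stopping rule is encoded by $I_t=\mathbf 1\{R\le t\}$, then $D(I)$ is the delay of Lorden (1971), maximised over the IC class. The *minimax delay* is

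$$
D^*(h,A)=\inf\{D(I):\mathrm E_0R\ge A\text{ for every }\mathrm P_0\in\mathcal M_h\}.
$$

The level-$\alpha$ Shewhart rule has delay $1/F(\alpha)$. By Nguyen and Wang (2026, Sec. 2.2), under every law in $\mathcal M_\infty$ it satisfies

$$
\mathrm E_0R\ge\rho(\alpha)\ge\frac1{2\alpha}+\frac12,\qquad\text{where }\rho(a)=\sum_{j\ge0}[1-ja]_+. \tag{3}
$$

Under $\mathcal M_h$, it also satisfies

$$
\mathrm P_0(R=t)\le\alpha\,\mathrm P_0(R>t-h). \tag{4}
$$

Summing (4) over $t$ gives $\mathrm E_0R\ge1/\alpha-h+1$. Let $\alpha^*=\alpha^*(h,A)$ be the supremum of the levels at which the Shewhart rule has an ARL of at least $A$ throughout $\mathcal M_h$. These two bounds, and the case of independent uniform $p$-values, yield

$$
\max\left\{\frac1{2A},\frac1{A+h-1}\right\}\le\alpha^*\le\frac1A. \tag{5}
$$

### 2.2 Exact optimality of the Shewhart rule

Write $\Gamma_h(\alpha)=\sum_{j=0}^h\{1-F(\alpha)\}^j$, so that $\Gamma_\infty(\alpha)=1/F(\alpha)$.

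**Theorem 1.** *Let $h\in\mathbb N\cup\{\infty\}$ and $\alpha\in(0,1)$. Suppose that a chart $I$ satisfies at least one of the following:*

*(a) $\liminf_n n^{-1}\mathrm E_0N_n\le\alpha$ for every $\mathrm P_0\in\mathcal M_h$;*

*(b) $\mathrm E_0R\ge1/\alpha$ for every $\mathrm P_0\in\mathcal M_h$.*

*Then $D_{h+1}(I)\ge\Gamma_h(\alpha)$. The level-$\alpha$ Shewhart rule satisfies (a) and attains this bound. In particular, when $h=\infty$, it minimises $D(I)$ among all charts satisfying (a), simultaneously for all $F$.*

Condition (a) holds for every chart that thresholds a valid merged $p$-value at $\alpha$. It is much weaker than this, since it restricts only the long-run frequency of alarms. The theorem therefore also covers runs rules, and CUSUM or EWMA charts that restart after each alarm, however their limits are tuned.

The result does not rely on the IC $p$-values being conservative. The proof shows that it still holds if $\mathcal M_h$ is reduced to the laws with equality in (1).

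### 2.3 Controlling the average run length under arbitrary dependence

Theorem 1 and (3) give $1/F(1/A)\le D^*(\infty,A)\le1/F(1/(2A))$. We now close this gap. Put $c_\alpha=\max\{1,L(\alpha)\}$.

**Theorem 2.** *(i) If $\alpha\in(0,1)$, $F(\alpha)<1$ and $D(I)\le1/F(\alpha)$, then*

$$
\inf_{\mathrm P_0\in\mathcal M_\infty}\mathrm E_0R\le\frac1{2\alpha}\left(1+\frac1{2c_\alpha}\right)^2 .
$$

*(ii) As $A\to\infty$,*

$$
D^*(\infty,A)\sim
\begin{cases}
1/F(1/(2A)) & \text{if } L_0=\infty,\\
A/\rho(1/L_0) & \text{if } L_0<\infty.
\end{cases}
$$

Thus, when $L(\alpha)$ is large, the factor $1/2$ in (3) is essentially unavoidable for every chart that detects as quickly as the Shewhart rule.

### 2.4 Dependence of finite range

We now assume that, for some $\kappa\in(0,1]$,

$$
\lim_{u\downarrow0}F(\lambda u)/F(u)=\lambda^\kappa\quad\text{for every }\lambda>0. \tag{6}
$$

This holds for normal mean shifts, for exponential scale changes, and whenever $L_0<\infty$. With $F^{-1}(v)=\min\{u:F(u)=v\}$, define

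$$
g(y)=\frac1{yF^{-1}(1/y)}\ \ (y\ge1),\qquad S=\frac1{F(1/A)},\qquad K=\frac{\log(A/h)}{\log g(h)},
$$

where $K=-\infty$ if $h=\infty$.

For independent data, a Shewhart rule with delay $y$ has ARL $yg(y)$. So $S$ is the Shewhart delay at ARL $A$, and $Sg(S)=A$ for large $A$. The function $g$ is nondecreasing, with limit $L_0$. One may read $g(h)$ as the evidence available from $h$ arbitrarily dependent $p$-values, and $K$ as the number of such groups needed for an alarm.

**Theorem 3.** *Assume (6), and let $A\to\infty$ and $h=h(A)\to\infty$.*

*(i) If $K\to\infty$, then*

$$
D^*(h,A)\sim hK=\frac{h\log(A/h)}{\log g(h)} .
$$

*(ii) If $L_0=\infty$ and $K\to z\in(1,\infty)$, then*

$$
\lceil z\rceil-1\le\liminf\frac{D^*(h,A)}h\le\limsup\frac{D^*(h,A)}h\le\lfloor z\rfloor .
$$

*In particular, $D^*(h,A)\sim\lfloor z\rfloor h$ when $z$ is not an integer.*

*(iii) If $L_0=\infty$ and $\limsup K\le1$, then*

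$$
D^*(h,A)\sim\frac{1-\exp\{-hF(\alpha^*)\}}{F(\alpha^*)} .
$$

*The upper bounds are attained by the chart of Section 3 when $h=o(A)$, and by a Shewhart rule when $h/S\to\infty$. Neither chart depends on $F$.*

In part (i), $h$ may diverge arbitrarily slowly. The infimum of the delays of valid Shewhart rules is $1/F(\alpha^*)$, so part (iii) locates the point at which memory stops helping.

**Corollary 4.** *Assume (6) and $L_0=\infty$, and let $h=h(A)$ be arbitrary. Then $D^*(h,A)\sim1/F(\alpha^*)$ if and only if $h/S\to\infty$.*

All charts used for our upper bounds are monotone: decreasing a $p$-value cannot remove an alarm. By the usual quantile coupling, the results are unchanged if the delay is also maximised over OOC laws with $\mathrm P(P_t\le u\mid\mathcal F_{t-1})\ge F(u)$ for all $u$.

## 3 An optimal chart for dependence of long but finite range

### 3.1 Chart construction

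The chart combines three known devices. Within a block, it merges $p$-values by the order-statistic rule of Rüger (1978). Across blocks, it multiplies $e$-values spaced $h$ apart, as Henzi and Ziegel (2022) do for single observations. It also starts new tests at regular intervals, following Lorden (1971). The feature that yields the sharp constants is that the blocks are long, but much shorter than the gaps between them.

Let $h<A$, and put

$$
\alpha=\frac1{A+h-1},\qquad\varepsilon=\frac1{2+\log(A/h)} .
$$

For each pair of integers $q\ge2$ and $j\ge1$, set

$$
n=\lceil h/q\rceil,\qquad\pi=e^{-j/q},\qquad w=\frac1{q(q-1)j(j+1)} .
$$

The weights $w$ sum to one. For each pair, proceed as follows.

1. Call a block of $n$ consecutive $p$-values *flagged* if at least $q$ of them are at most $q\pi/n$. Give it the score $q^{-1}+(1-q^{-1})\pi^{-1}\mathbf 1\{\text{flagged}\}$.
2. At each time $s\in\{n,2n,\dots\}$, start a *test*. This test multiplies the scores of the blocks beginning at times $s+l(n+h-1)$, for $l=0,1,\dots$
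3. A test *fires* whenever, on completing a block, its product is at least $1/(\varepsilon\alpha nw)$.

The chart $I^{h,A}$ signals at time $t$ if $P_t\le(1-\varepsilon)\alpha$, or if any test fires at time $t$.

### 3.2 False-alarm control

**Proposition 5.** *For every $\mathrm P_0\in\mathcal M_h$, the chart $I^{h,A}$ satisfies $\mathrm E_0R\ge A$ and $\mathrm P_0(R\le t)\le t/A$ for all $t$.*

The second bound is the fixed-horizon inequality advocated by Ramdas (2026). It prevents a large ARL from concealing frequent early alarms.

## 4 Example applications

### 4.1 A normal mean shift

Let $P_t=1-\Phi(X_t)$, where $X_t$ changes from $\mathrm N(0,1)$ to $\mathrm N(\mu,1)$ with $\mu>0$. Then $F(u)=\Phi(\Phi^{-1}(u)+\mu)$, condition (6) holds with $\kappa=1$, and $\log g(y)\sim\mu\sqrt{2\log y}$. For independent data, the minimax delay is asymptotic to $2\mu^{-2}\log A$. In contrast, for $\theta\in(0,1)$, Theorems 2 and 3 give

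$$
D^*(\lceil A^\theta\rceil,A)\sim\frac{1-\theta}{\mu\sqrt{2\theta}}A^\theta\sqrt{\log A},\qquad
D^*(\infty,A)=Ae^{-(\mu+o(1))\sqrt{2\log A}} .
$$

The finite-sample bounds are informative at ordinary levels. For $\mu=1$ and $\alpha=0.001$, we have $1/F(\alpha)\approx54.6$ and $L(\alpha)\approx13.3$. Under arbitrary dependence, the Shewhart rule guarantees an ARL of $500.5$. By Theorem 2, no chart with the same or a smaller delay can guarantee $539$.

By Theorem 1, guaranteeing an ARL of $1000$ over $\mathcal M_{50}$ forces a delay above $33$. For independent data, the CUSUM chart with this ARL has a delay of about $10.5$, by the approximation of Siegmund (1985).

### 4.2 An exponential scale change

Let $P_t=e^{-X_t}$, where the mean of the exponential variable $X_t$ changes from $1$ to $2$. Then $F(u)=\sqrt u$, $g(y)=y$ and $S=\sqrt A$. Theorems 2 and 3 give the following values.

| Range of dependence | $D^*(h,A)$, to first order |
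|---|---|
| $h\to\infty$ with $\log h=o(\log A)$ | $h\log A/\log h$ |
| $h\sim A^\theta$ with $\frac1{k+2}<\theta<\frac1{k+1}$, $k\in\mathbb N$ | $kh$ |
| $h\sim\lambda\sqrt A$ with $\lambda>0$ | $(1-e^{-\lambda})\sqrt A$ |
| $h/\sqrt A\to\infty$ with $h=o(A)$ | $\sqrt A$ |
| $h=\infty$ | $\sqrt{2A}$ |

## 5 Concluding remarks

Under arbitrary dependence, no choice of merging function or smoothing parameter improves on the worst-case delay of the Shewhart rule at the same guaranteed false-alarm rate. Under the assumptions of Corollary 4, a bound on the range of dependence helps to first order only if it is no larger, in order of magnitude, than the Shewhart delay.

Three cases are not resolved to the sharp constant: fixed $h\ge2$, integer $z\ge2$ in Theorem 3(ii), and bounded densities with finite $h$ of order $A$ or larger. Our lower bounds also concern Lorden's criterion, which takes the least favourable history. Criteria that average over histories require separate arguments.

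## Appendix

### Two lemmas on forcing an alarm

A fast chart can be made to signal by feeding it OOC data. Such data may contain too many small $p$-values to be hidden in an IC law. The first lemma shows that data with a truncated density suffice.

**Lemma 6.** *Let $\alpha\in(0,1)$ with $F(\alpha)<1$, let $\ell\in\mathbb N$, and suppose that $D_{\ell+1}(I)<\Gamma_\ell(\alpha)$. For each history $x$, there is a random string, called an episode, whose law is measurable in $x$. It is generated one entry at a time, up to a stopping time $d\in\{1,\dots,\ell\}$, and has the following properties.*

*(a) Given the preceding entries, each entry is at most $u$ with probability at most $c_\alpha u$, for all $u<1$.*

*(b) With probability at least $c_\alpha\alpha\,\mathrm Ed$, the episode succeeds. This means that no entry equals $1$ and that, when the string is appended to $x$, the chart signals at its last entry.*

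*Proof.* Put $\beta=F(\alpha)$, $c=L(\alpha)>0$ and $k=\min\{L,c\}$. Since $L$ is nonincreasing, $\int_0^1(L-k)=\beta-c\alpha$.

Let $m(s)=\mathrm E\min\{T_x,s\}$. Then $m(1)=1$ and $m(s+1)=m(s)+1-\mathrm P(T_x\le s)$. If $\mathrm P(T_x\le s)<\beta m(s)$ for every $s\le\ell$, then $m(s+1)\ge1+(1-\beta)m(s)$ for these $s$. This gives $m(\ell+1)\ge\Gamma_\ell(\alpha)$, contrary to assumption. Hence $\mathrm P(T_x\le s)\ge\beta m(s)$ for some $s\le\ell$.

Independently mark each $Y_t$ with probability $1-k(Y_t)/L(Y_t)$. A mark then has probability $\beta-c\alpha$, and unmarked values have sub-density $k$. Let

$$
a_t=\mathrm P(T_x>t,\ Y_1,\dots,Y_t\text{ unmarked}),\qquad
b_t=\mathrm P(T_x=t,\ Y_1,\dots,Y_t\text{ unmarked}).
$$

Splitting according to the time of the first mark gives

$$
\beta\sum_{t=1}^sa_{t-1}\le\beta m(s)\le\mathrm P(T_x\le s)\le\sum_{t=1}^sb_t+(\beta-c\alpha)\sum_{t=1}^sa_{t-1}.
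$$

Thus $W_s=\sum_{t=1}^s(b_t-c\alpha a_{t-1})\ge0$. Replace $s$ by the least positive integer with this property, which is a Borel function of $x$. With $\lambda=c_\alpha/c\ge1$, summation by parts gives

$$
\sum_{t=1}^s\lambda^t(b_t-c\alpha a_{t-1})=\lambda^sW_s-\sum_{t=1}^{s-1}(\lambda^{t+1}-\lambda^t)W_t\ge0. \tag{7}
$$

We have $\lambda k\le c_\alpha$. Also $\int\lambda k\le1$, because $\lambda k\le L$ if $c\ge1$ and $\lambda k\le1$ otherwise. Draw entries independently from the law that has density $\lambda k$ on $(0,1)$ and its remaining mass at $1$. Stop at the first entry equal to $1$, at the first alarm, or after $s$ entries, whichever comes first.

Property (a) is immediate. The success probability is $\sum_{t=1}^s\lambda^tb_t$, and $\mathrm Ed=\sum_{t=1}^s\lambda^{t-1}a_{t-1}$. Property (b) now follows from (7). ∎

A *forcing string* for $x$ is obtained by concatenating episodes until one succeeds, each being generated for the history reached so far. It inherits property (a), and it ends with an alarm.

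**Lemma 7.** *Under the assumptions of Lemma 6, put $\Delta=1/(c_\alpha\alpha)$. The length $\tau$ of a forcing string satisfies $\mathrm E\tau\le\Delta$ and $\mathrm E\tau^2\le2(\ell+\Delta)\Delta$.*

*Proof.* Let $G_i$ be the event that an $i$th episode is generated, and let $d_i$ be its length. At most one episode succeeds, so

$$
1\ge c_\alpha\alpha\sum_i\mathrm E[d_i\mathbf 1_{G_i}]=\mathrm E\tau/\Delta .
$$

Given $\tau>t$ and the first $t$ entries, the current episode ends within $\ell$ steps. Whatever follows has mean length at most $\Delta$. Therefore $\mathrm E\tau^2\le2\sum_{t\ge0}\mathrm E[\tau-t]_+\le2(\ell+\Delta)\mathrm E\tau$. ∎

### Proofs of technical results

#### Proof of Theorem 1

The claims about the Shewhart rule hold because $\mathrm E_0N_n\le\alpha n$ and $T_x$ is geometric with parameter $F(\alpha)$.

Suppose that $D_{h+1}(I)<\Gamma_h(\alpha)$. Since $D_{h+1}(I)\ge1$, this forces $F(\alpha)<1$. By continuity, there are $\alpha'>\alpha$ and a finite $\ell\le h$ such that $F(\alpha')<1$ and $D_{\ell+1}(I)<\Gamma_\ell(\alpha')$. Apply Lemma 6 at $\alpha'$, and write $c=c_{\alpha'}$.

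We build an IC sequence in consecutive *slots*. In each slot, simulate an episode for the sequence built so far, and toss an independent coin with probability $1/c$ of heads. On heads, append the episode. On tails, append a string of ones of the same length.

Fix $t$. Let $\mathcal H$ be generated by the randomness of all slots that end before $t$, and by the entries simulated before time $t$ in the current slot. A slot lasts at most $\ell$ steps, so $\mathcal F_{t-\ell}\subseteq\mathcal H$. Given $\mathcal H$, the current coin retains its law and is independent of the next simulated entry. Hence, for $u<1$,

$$
\mathrm P_0(P_t\le u\mid\mathcal H)\le c^{-1}\cdot cu=u .
$$

It follows that $\mathrm P_0\in\mathcal M_\ell\subseteq\mathcal M_h$.

Let $d_i$ be the length of slot $i$. Let $Z_i$ indicate that its coin shows heads and its episode succeeds, in which case the slot ends with an alarm. For any events $G_i$ determined by the slots before slot $i$, Lemma 6(b) gives

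$$
\mathrm E_0\sum_iZ_i\mathbf 1_{G_i}\ge\alpha'\,\mathrm E_0\sum_id_i\mathbf 1_{G_i}.
$$

Taking $G_i=\{Z_1=\dots=Z_{i-1}=0\}$ yields $\mathrm E_0R\le1/\alpha'$. Taking $G_i$ to be the event that slot $i$ begins by time $n-\ell+1$ yields $\mathrm E_0N_n\ge\alpha'(n-\ell+1)$. So both (a) and (b) fail.

Finally, as the sequence is built, each appended $1$ may be replaced by an independent draw from the density proportional to $[1-L/L(\alpha')]_+$. (If this function vanishes, no ones are appended.) Then $P_t$ is exactly uniform given $\mathcal H$, and the rest of the argument is unchanged. ∎

#### Proof of Theorem 2

We first show that, if $F(\alpha)<1$ and $D(I)<1/F(\alpha)$, then

$$
\inf_{\mathrm P_0\in\mathcal M_\infty}\mathrm E_0R\le\frac{\rho(1/c_\alpha)}{c_\alpha\alpha}. \tag{8}
$$

Lemmas 6 and 7 apply for all large $\ell$. We place forcing strings on disjoint events, much as Lai and Robbins (1976) do with single extreme values.

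Put $\sigma_0=0$. For $j\ge1$, simulate a forcing string for the history consisting of $\sigma_{j-1}$ ones, and let it occupy the times $(\sigma_{j-1},\sigma_j]$. Independently, draw $J\in\mathbb N$ with $\mathrm P(J>j)=[1-j/c_\alpha]_+$. Let $(P_t)_t$ equal the $J$th string on $(\sigma_{J-1},\sigma_J]$, and $1$ elsewhere.

Exactly one string occupies time $t$. Its entry is at most $u<1$ with probability at most $c_\alpha u$. Given the whole simulation, $J$ selects that string with probability at most $1/c_\alpha$. So the law belongs to $\mathcal M_\infty$. Moreover, $R\le\sigma_J$ and $\mathrm E\sigma_J\le\Delta\,\mathrm EJ=\Delta\rho(1/c_\alpha)$. This proves (8).

*Part (i).* With $\nu=\lfloor1/a\rfloor$, we have $\rho(a)=(\nu+1)(1-a\nu/2)$. Maximising this expression over real $\nu$ gives $\rho(a)\le(1+a/2)^2/(2a)$. Apply (8) at $\alpha'<\alpha$, use $c_{\alpha'}\ge c_\alpha$, and let $\alpha'\uparrow\alpha$.

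*Part (ii), $L_0=\infty$.* The upper bound follows from (3). For the lower bound, fix $\eta>0$ and put $\alpha=(1+\eta)/(2A)$. Since $c_\alpha\to\infty$, the bound in (i) is eventually below $A$. By (2),

$$
D^*(\infty,A)\ge\frac1{F(\alpha)}\ge\frac1{(1+\eta)F(1/(2A))}.
$$

*Part (ii), $L_0<\infty$.* Consider charts with guaranteed ARL $A$ and finite delay $D$. Theorem 1 shows that $D\to\infty$. Choose $\alpha$ with $F(\alpha)=1/(D+1)$. Then $c_\alpha\to L_0$ and $c_\alpha\alpha\sim1/D$. Since $\rho$ is continuous, (8) gives $A\le(1+o(1))\rho(1/L_0)D$.

For the upper bound, fix $u,\eta\in(0,1)$, and put

$$
a=\frac{u}{(1-\eta)F(u)},\qquad n=\lceil\sqrt A\rceil,\qquad m=\left\lceil\frac A{n\rho(a)}\right\rceil .
$$

Divide time into consecutive blocks of length $n$. Call a block *low* if at least $(1-\eta)nF(u)$ of its entries are at most $u$. Signal at the end of a block whenever the last $m$ blocks are all low.

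Under any IC law, a block is low with probability at most $a$, by Markov's inequality. An alarm within the first $jm+m-1$ blocks requires one of the blocks numbered $m,2m,\dots,jm$ to be low. Hence $\mathrm E_0R\ge nm\sum_{j\ge0}[1-ja]_+\ge A$.

After the change, Hoeffding's inequality shows that $m$ given blocks are all low with probability tending to one. Considering disjoint groups of $m$ blocks gives $D(I)\le n+(1+o(1))nm\sim A/\rho(a)$. Letting $u,\eta\downarrow0$ gives $a\to1/L_0$. ∎

#### Proof of Proposition 5

Suppose that a block begins at time $s$. By (1) and Markov's inequality, it is flagged with probability at most $\pi$ given $\mathcal F_{s-h}$. Its score therefore has conditional mean at most one.

Each later block of a test begins $h$ steps after the preceding block ends. The running product is thus a nonnegative supermartingale. By Ville's inequality, a test started at $s$ ever fires with probability at most $\varepsilon\alpha nw$, given $\mathcal F_{s-h}$. For each pair $(q,j)$, at most $t/n$ tests start by time $t$. A union bound gives $\mathrm P_0(R\le t)\le\alpha t\le t/A$.

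For the ARL, we may assume that $R<\infty$ almost surely. If the first alarm is caused by $P_s$, or by a test started at $s$, then $R>s-h$. Consequently,

$$
1\le(1-\varepsilon)\alpha\sum_{s\ge1}\mathrm P_0(R>s-h)+\varepsilon\alpha\sum_{q,j}w\sum_{i\ge1}n\,\mathrm P_0(R>in-h).
$$

By monotonicity, the sum over $i$ is at most $\sum_{s\ge1}\mathrm P_0(R>s-h)=\mathrm E_0R+h-1$. So $1\le\alpha(\mathrm E_0R+h-1)$, which gives $\mathrm E_0R\ge A$. ∎

#### Proof of Theorem 3

Write $\gamma=\log g(h)$, which is bounded away from zero. By (6) and the inversion theorem for regularly varying functions (Bingham et al., 1987, Thm. 1.5.12), $g$ is regularly varying with index $1/\kappa-1$. Since $g$ is also nondecreasing, there is a constant $C$ such that

$$
0\le\log g(\lambda y)-\log g(y)\le C(1+\log\lambda)\qquad\text{for all }\lambda,y\ge1. \tag{9}
$$

It follows that $\log g(y)\sim\gamma$ whenever $y$ is of the same order as $h$. This holds by (9) if $L_0=\infty$, and because $g\to L_0$ otherwise.

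In part (iii), we pass to subsequences and assume that either $h=O(S)$ or $h/S\to\infty$. Note that $A/S=g(S)\to\infty$ in this part.

**Step 1: lower bounds in (i) and (ii).** For $y\in(0,1]^h$, put $\psi(y)=M/F(M)\le1$, where $M=\min_iy_i$. Let $\mu$ be the law that has density $\psi$ with respect to $F^{\otimes h}$ and its remaining mass at $(1,\dots,1)$.

The map $u\mapsto u/F(u)$ is nondecreasing. So, on $(0,1)$, each marginal of $\mu$ has density at most $L(u)u/F(u)\le1$. Independent blocks with law $\mu$ therefore define a law $\mathrm P_0\in\mathcal M_h$.

Under $F^{\otimes h}$, we have $1/\psi=g(1/V)$ almost surely, where $V=F(M)$ is the minimum of $h$ independent uniform variables. Let $H=\mathrm E\log g(1/V)$. Since $\mathrm P(hV\le v)\le v$, we have $\mathrm E[\log\{1/(hV)\}]_+\le1$. Then (9) gives $H\le\gamma+2C$. Also $H\le\log L_0$. Hence $H\le(1+o(1))\gamma$, whether or not $L_0$ is finite.

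For (i), fix $\eta\in(0,1)$ and suppose that, along a subsequence, charts with guaranteed ARL $A$ have $D(I)\le(1-\eta)hK$. Put $d=(1-\eta)K+1$, so that $B_x=\lceil T_x/h\rceil$ has mean at most $d$. Let $B=\lceil R/h\rceil$.

On $\{B>i\}$, let $x$ be the history at time $ih$, and let $\psi_l$ be the value of $\psi$ on the $l$th OOC block. A change of measure, Jensen's inequality and Wald's identity give

$$
\mathrm E_0\left[e^{-(B-i)/d}\mid\mathcal F_{ih}\right]\ge\mathrm E\left[e^{-B_x/d}\prod_{l=1}^{B_x}\psi_l\right]\ge e^{-1-Hd}.
$$

Multiply by $\mathbf 1\{B>i\}$, take expectations, and sum over $i\ge0$. The left side becomes at most $\sum_{l\ge1}e^{-l/d}\le d$. Thus $A/h\le\mathrm E_0B\le de^{1+Hd}$, that is,

$$
K\gamma\le1+\log d+(1+o(1))\gamma d .
$$

Dividing by $K\gamma$ and taking limits gives $1\le1-\eta$, a contradiction.

For (ii), put $k=\lceil z\rceil-1$, so that $1\le k<z$. Suppose similarly that $D(I)\le(1-\eta)kh$. By Markov's inequality, $\mathrm P(T_x\le kh)\ge\eta$ for every $x$.

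Put $y=2kh/\eta$. With probability at least $\eta/2$, we have both $T_x\le kh$ and $F(Y_t)\ge1/y$ for all $t\le kh$. On this event, $\psi_1\cdots\psi_k\ge g(y)^{-k}$. So, under $\mathrm P_0$, each group of $k$ blocks contains an alarm with conditional probability at least $(\eta/2)g(y)^{-k}$. Therefore

$$
A\le\mathrm E_0R\le(2kh/\eta)\,g(y)^k .
$$

Since $\gamma\to\infty$, this implies $z\le k$, a contradiction.

**Step 2: upper bounds in (i) and (ii).** In both cases $h=o(A)$, and we use $I^{h,A}$, which is valid by Proposition 5. Fix a large $q$, and put

$$
\delta=q^{-1/3},\qquad y=\frac n{(1+\delta)q},\qquad j=\left\lfloor q\log\frac{g(y)}{1+\delta}\right\rfloor .
$$

Eventually $1\le j\le q\gamma$. We study only the tests for this pair $(q,j)$.

Since $\pi\ge(1+\delta)/g(y)$, we have $q\pi/n\ge F^{-1}(1/y)$. The number of entries of an OOC block that are at most $q\pi/n$ thus dominates a binomial variable with mean $(1+\delta)q$. By Chebyshev's inequality, the block is flagged with probability at least $1-2\delta$.

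An unflagged block has log-score $-\log q$. A flagged block has a log-score $v$ satisfying

$$
\log g(y)-4\delta\le v\le\gamma . \tag{10}
$$

The logarithm $b$ of the firing limit satisfies

$$
b\le K\gamma+\log(2+K\gamma)+2\log(1+\gamma)+C_q, \tag{11}
$$

where $C_q$ depends only on $q$.

After any history $x$, a test starts within $n$ steps. If it first fires after $B$ blocks, then

$$
T_x\le2n+(B-1)(n+h). \tag{12}
$$

In case (i), the log-scores are independent and identically distributed, and the overshoot is at most $v$. Wald's identity gives

$$
\mathrm EB\le\frac{b+v}{(1-2\delta)v-2\delta\log q}.
$$

By (10)–(12), $\limsup D(I^{h,A})/(hK)$ is bounded by a number that tends to one as $q\to\infty$. The chart does not depend on our choice of $q$, so this proves (i).

In case (ii), put $k=\lfloor z\rfloor+1>z$. Since $\gamma\to\infty$, (10) and (11) show that eventually $kv\ge b$ and $v\ge\log q$. Consider the walk that moves up by one at a flagged block and down by one otherwise. If it first reaches $k$ after $B_k$ blocks, then

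$$
B\le B_k,\qquad B_k\ge k,\qquad\mathrm EB_k\le\frac k{1-4\delta}. \tag{13}
$$

Inserting this in (12) and letting $q\to\infty$ gives $\limsup D(I^{h,A})/h\le k-1$. This proves (ii).

**Step 3: part (iii) when $h=O(S)$.** Here $h=o(A)$, so $F(\alpha^*)\sim1/S$ by (2) and (5). Theorem 1 gives

$$
D^*(h,A)\ge\Gamma_h(1/A)\sim S(1-e^{-h/S}).
$$

For the upper bound, use $I^{h,A}$ again. Its Shewhart component signals after a geometric time $T'$ with parameter $F((1-\varepsilon)\alpha)\sim1/S$. Since $\limsup K\le1$, (13) holds with $k=2$. By (12),

$$
T_x\le\min\{T',h\}+3n+(B_2-2)(n+h).
$$

The first term has mean asymptotic to $S(1-e^{-h/S})$, which is of order $h$. The other terms have mean $O(\delta h)$. Letting $q\to\infty$ proves the claim.

**Step 4: part (iii) when $h/S\to\infty$.** We must show that $D^*(h,A)\sim1/F(\alpha^*)$. Shewhart rules with levels just below $\alpha^*$ give the upper bound. If $h=o(A)$, so does the Shewhart component of $I^{h,A}$.

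For the lower bound, we convert an IC law that is unfavourable to the Shewhart rule into one that is unfavourable to a given chart. Fix $\eta\in(0,1)$, and put $\alpha_0=(1+\eta)\alpha^*$ and $\alpha=(1+\eta)\alpha_0$. Suppose that $D(I)\le(1-\eta)/F(\alpha)$. We show that, for large $A$, some law in $\mathcal M_h$ has $\mathrm E_0R<A$. By (2), this implies

$$
D^*(h,A)\ge\frac{1-\eta}{(1+\eta)^2F(\alpha^*)},
$$

which suffices.

*Forcing strings.* Lemmas 6 and 7 apply with $\ell=\lceil\log(1/\eta)/F(\alpha)\rceil=O(S)$. Concavity and (6) give

$$
\alpha L(\alpha)\ge F(2\alpha)-F(\alpha)\sim(2^\kappa-1)F(\alpha),
$$

so $\Delta=O(S)$ as well.

*A target alarm time.* Let $h'=\min\{h,\lceil1/\alpha_0\rceil\}$. Then $h'\le2A+1$ and $h'/S\to\infty$. There is a random variable $\sigma\in\mathbb N$ such that

$$
\mathrm E\sigma<A,\qquad\mathrm P(\sigma=t)\le\alpha_0\mathrm P(\sigma>t-h')\ \text{ for all }t. \tag{14}
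$$

Indeed, since $\alpha_0>\alpha^*$, the level-$\alpha_0$ Shewhart rule has an ARL below $A$ under some law in $\mathcal M_h$. If $h'=h$, take $\sigma$ to be its run length and use (4). Otherwise, take $\mathrm P(\sigma>t)=[1-\alpha_0t]_+$ for $t\ge0$ and use (3).

Define

$$
m=\left\lfloor\frac{\eta h'}{16}\right\rfloor,\quad n=\left\lfloor\frac m{1+\eta/2}\right\rfloor,\quad r=\left\lfloor\frac{h'}n\right\rfloor,\quad\nu=\lceil c_\alpha\alpha_0m\rceil,\quad J=\left\lceil\frac\sigma m\right\rceil .
$$

We have $(r-1)m\ge(1+\eta/2)h'-2m\ge h'$. Summing (14) over $(i-1)m<t\le im$ therefore gives

$$
\mathrm P(J=i)\le\alpha_0m\,\mathrm P(J>i-r). \tag{15}
$$

*The IC law.* We build the sequence in rounds, each with an independent copy of $J$. A round consists of $J$ blocks of length $n$, followed by $h'$ further times. Call its $J$th block *active*. All entries outside the active block equal $1$.

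From the beginning of the active block, simulate $\nu$ consecutive forcing strings. Each is generated for the history preceding the block, extended by ones up to the point where that string begins. Choose one string uniformly at random, and copy the part of it that lies within the block. Set the other entries of the block to $1$.

*Validity.* Fix $t$, and condition on all the randomness of the rounds whose active blocks have begun by time $t-h'$. This information includes $\mathcal F_{t-h'}$, and it determines when the next round starts.

The active blocks of the conditioned rounds end before $t$, because $n\le h'$. Rounds after the next one start after $t$, because of the $h'$ appended ones. So $P_t<1$ is possible only if $t$ lies in the active block of the next round.

Suppose that $t$ falls in the $i$th block counted from the start of that round. About this round, the conditioning reveals only that $J>i'$, for some $i'\le\max\{0,i-r\}$. By (15), block $i$ is active with conditional probability at most $\alpha_0m$. If it is active, at most one simulated string occupies time $t$, and it is selected with probability $1/\nu$. Thus, for $u<1$,

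$$
\mathrm P_0(P_t\le u\mid\mathcal F_{t-h'})\le\alpha_0m\cdot\frac{c_\alpha u}\nu\le u .
$$

Hence $\mathrm P_0\in\mathcal M_{h'}\subseteq\mathcal M_h$.

*The run length.* The active block contains an alarm if all $\nu$ strings fit within it. The conditional mean lengths of the strings sum to at most $\nu\Delta\le m/(1+\eta)+\Delta$. For large $A$, this falls short of $n$ by a positive multiple of $m$.

By Lemma 7, the martingale formed by the conditionally centred lengths has variance at most $2\nu(\ell+\Delta)\Delta=O(mS)$. By Chebyshev's inequality, the strings fail to fit with probability at most some $\zeta=O(S/m)=o(1)$, uniformly over the past and over $J$. Summing over rounds,

$$
\mathrm E_0R\le\frac{n\,\mathrm EJ+\zeta h'}{1-\zeta}.
$$

Finally,

$$
n\,\mathrm EJ\le\frac A{1+\eta/2}+n\le\left(1-\frac\eta3+\frac\eta8+o(1)\right)A,
$$

and $\zeta h'=o(A)$. So $\mathrm E_0R<A$ for large $A$, as required. ∎

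#### Proof of Corollary 4

If $h/S\to\infty$, then eventually $hg(h)\ge Sg(S)=A$, so that $K\le1$. Also $hF(\alpha^*)\ge h/(2S)\to\infty$. Theorem 3(iii) then gives $D^*(h,A)\sim1/F(\alpha^*)$.

Otherwise, $h\le\lambda S$ along a subsequence, for some $\lambda\ge1$. At the lag $\lceil\lambda S\rceil$, we have $K\to1$ by (9). Since $D^*$ is nondecreasing in the lag, Theorem 3(iii) and (5) give

$$
D^*(h,A)\le D^*(\lceil\lambda S\rceil,A)\sim(1-e^{-\lambda})S
$$

along this subsequence. On the other hand, $1/F(\alpha^*)\ge S$ by (5). So $D^*(h,A)F(\alpha^*)$ does not tend to one. ∎
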